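\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An exact random batch scheme for Langevin dynamics\\ with singular and superlinear forces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

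\begin{abstract}
Tamed random batch schemes are stable for unbounded drifts, but they carry a taming error, a time-discretization error and a random batch error. We construct a random batch scheme with none of these errors, by placing a cut-off function on the noise instead of the drift. It applies to first- and second-order particle systems with additive noise, whose forces are $C^1$ away from collisions and obey known polynomial bounds on their growth, singularity and decay. Under a moment condition on the solution, the output has exactly the law of the solution. We then consider the Langevin dynamics of $N$ particles in a periodic box at any fixed density and temperature, started from a law bounded by a constant multiple of the Gibbs measure. For the untruncated Lennard-Jones potential, an exact sample at time $T$ takes on average $O(N(1+T))$ pair force evaluations and $O(N(1+T)\log N)$ real-number operations. For the three-dimensional one-component Coulomb plasma, the expected cost is $N(1+T)$ up to a power of $\log N$.
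\end{abstract}

\section{Introduction}\label{sec:intro}

Langevin equations are a basic tool of molecular simulation and Bayesian computation. Their numerical solution meets two recurring difficulties. First, the drift is rarely globally Lipschitz: it may grow superlinearly, or blow up when two particles meet. Second, the drift is a long sum and is expensive to evaluate. The usual remedy for the first difficulty is taming \cite{HJK,Sab}, and a popular remedy for the second is to use random batches \cite{WT,JLL}.

Let us consider $N$ particles following the overdamped dynamics
\begin{equation}\label{eq:O}
dX^i_t=b_i(Z_t)\,dt+\sqrt2\,dW^i_t,\qquad Z^i=X^i,
\end{equation}
or the kinetic dynamics
\begin{equation}\label{eq:K}
dX^i_t=V^i_t\,dt,\qquad dV^i_t=b_i(Z_t)\,dt+\sqrt2\,dW^i_t,\qquad Z^i=(X^i,V^i).
\end{equation}
Here the $W^i$ are independent $d$-dimensional Brownian motions, and $\rho_t$ denotes the law of $Z_t=(Z^1_t,\dots,Z^N_t)$.

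Given a step size $h$ and an unbiased random batch estimate $b^\xi$ of the drift, Ju, Li and Wang \cite{JLW} run the Euler scheme with
\[
b^{\xi,h}=\frac{b^\xi}{1+\psi(h^\alpha|b^\xi|)},
\]
where the cut-off function $\psi$ vanishes on $[0,1]$. Because of the cut-off, the taming error is smaller than any power of $h$ \cite[Lemma 3.5]{JLW}. The errors due to the time step and the batches remain, and the resulting bound in relative entropy is $O(h^{2-\epsilon})$ \cite[Theorem 4.1]{JLW}. One motivation given there for this form of taming is that arguments based on stopping times are troublesome for particle systems. For the particle systems of molecular simulation, however, no modification of the drift can give such a bound. On a torus, a step that ends with an independent Gaussian increment produces a density bounded above and below. Its relative entropy with respect to the Lennard-Jones Gibbs measure is infinite, since $|x|^{-12}$ is not locally integrable.

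In this paper, we move the cut-off from the drift to the noise, and find that all three errors can then be removed. Each particle is represented by a Gaussian kernel multiplied by a cut-off function, so that it cannot reach its neighbors. At random times, a batch of one or two particles is resampled from an explicit density. This density restores on average the noise that was cut off, and at the same time applies the drift. It is affine in the drift, so the random batch creates no bias. Where the force is large, the particles concerned are resampled more often, and the rest of the system is not slowed down. We call the method the exact random batch (ERB) scheme.

The results are as follows. Costs are expected values in the real-number model of Section \ref{sec:main}, and a sample of $\rho_0$ is part of the input.
\begin{enumerate}[(i)]
\item Suppose the forces are $C^1$ away from collisions and satisfy known polynomial bounds (Assumption \ref{ass:force}). If the solution exists on $[0,T]$ and satisfies a polynomial moment condition, the output of the scheme has law exactly $\rho_T$. The cost is bounded by a sum over the particles of local moments of the exact solution (Theorem \ref{thm:main}). No gradient structure or monotonicity is needed. For the sampling problem of \cite{JLW}, the error is zero at cost $O(1+T)$, provided the divergence of $b^\xi$ can also be evaluated (Corollary \ref{cor:sgld}).
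\item Consider the Lennard-Jones fluid in a periodic box at any fixed density and temperature, with $\rho_0$ at most a constant multiple of the Gibbs measure. For both \eqref{eq:O} and \eqref{eq:K}, an exact sample of the whole configuration at time $T$ takes $O(N(1+T))$ pair force evaluations and $O(N(1+T)\log N)$ operations. Under the same condition on $\rho_0$, the three-dimensional one-component Coulomb plasma is sampled exactly in $N(1+T)(\log N)^{O(1)}$ operations (Theorem \ref{thm:md}).
\end{enumerate}
Thus, up to logarithms, exact equilibrium Langevin dynamics for these models has the same order of cost per unit time as writing down one configuration. The constants we obtain are very large, and we make no claim of practical efficiency.

\paragraph{Related work}
For random batch methods with smooth mean-field interactions, second-order relative entropy bounds are proved in \cite{LWJ}. Singular interactions are treated by taming and regularization in \cite{WLL}, and mean-field error estimates for Biot--Savart and mollified Coulomb kernels appear in \cite{BS,MC}. The random batch Ewald method \cite{JLXZ} handles periodic Coulomb systems at linear cost per step. Johnston and Monmarch\'e \cite{JM} analyze a tamed Euler method for singular SDEs. All of these methods have a time-step error. A Metropolis correction \cite{BV} makes the invariant measure exact, but not the dynamics.

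Exact simulation of diffusions by rejection on path space goes back to Beskos and Roberts \cite{BR}, and is combined with subsampling in \cite{PFJR}. General multivariate diffusions were treated in \cite{BZ} with infinite expected cost, and recently by Blanchet, Jin and Liu \cite{BJL} with finite expected cost. Related rejection methods give high-accuracy samplers with good dimension dependence \cite{CCRZ} and with stochastic gradients \cite{CCDR}, under global smoothness assumptions. To our knowledge, no earlier method is exact for singular interactions at a cost nearly linear in $N$.

Several ingredients come from elsewhere. The correction applied at a resampling resembles the parametrix estimators of \cite{BK,HTT}. Their weights are signed, whereas our cut-off turns the correction into a probability density. Confining particles to disjoint regions, and updating a particle early when a neighbor approaches, is the device of Green's function reaction dynamics and first-passage kinetic Monte Carlo \cite{ZW,OBG}. Choosing distant partners through cells is taken from the cell-veto algorithm \cite{KK}. Our equilibrium estimates are of the type proved by Ruelle \cite{Rue}. We derive them from Widom's insertion argument \cite{Wid} and from a form of isotropic averaging \cite{Tho}.

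\medskip
Section \ref{sec:scheme} defines the scheme. Section \ref{sec:main} proves exactness and the general cost bound. Section \ref{sec:md} treats Lennard-Jones and Coulomb systems, and Section \ref{sec:discussion} discusses limitations. The data structures and the case of arbitrary initial configurations are left to the Appendix.

\section{The exact random batch scheme}\label{sec:scheme}

Positions lie in $\X$, which is either $\R^d$ or the torus $\T_L^d$ of side $L\ge4$, with distance $|x-y|$. We treat \eqref{eq:O} and \eqref{eq:K} together; for \eqref{eq:O}, all terms containing a velocity are omitted. We write $\nabla_*$ and $\Delta_*$ for the gradient and Laplacian in the variable that receives the noise, namely $x$ in \eqref{eq:O} and $v$ in \eqref{eq:K}. The state space is $D=\{z:x_i\ne x_j\text{ for }i\ne j\}$, the generator is $\cL$, and its formal adjoint is $\cL^*$. The drift has the form
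\begin{equation}\label{eq:drift}
b_i(z)=\E_\xi f_i^\xi(z_i)+\sum_{j\ne i}K_{ij}(x_i,x_j),
\end{equation}
where $\xi$ is a random variable that we can sample, such as a minibatch of data.

\begin{assumption}\label{ass:force}
We are given constants $A,q\ge1$ and $s>d$, and $1$-Lipschitz functions $\omega_i:\X\to[1,\infty)$, such that the following hold. On the torus, $s=d$ is also allowed.
\begin{enumerate}[(a)]
\item Each $f_i^\xi$ is $C^1$, and $|f_i^\xi(x,v)|+|\nabla f_i^\xi(x,v)|\le A(\omega_i(x)+|v|)^q$.
\item Each $K_{ij}$ is $C^1$ on $\{x\ne y\}$, and
\[
|K_{ij}(x,y)|+|\nabla K_{ij}(x,y)|\le\frac{A\,\omega_i(x)^q\,\omega_j(y)^q}{(1\wedge|x-y|)^{q}\,(1+|x-y|)^{s}}.
\]
\end{enumerate}
\end{assumption}

The difficulty of simulating particle $i$ is measured by
\begin{equation}\label{eq:R}
r_i(z)=1\wedge\min_{j\ne i}|x_i-x_j|,\qquad R_i(z)=\frac{\omega_i(x_i)+|v_i|}{r_i(z)}\ge1 .
\end{equation}
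In Sections \ref{sec:scheme} and \ref{sec:main}, $C$ depends only on $d,q,s$ unless stated otherwise.

\paragraph{The cut-off.}
Let $g_u(z,y)$ be the transition density over time $u$ of one particle with zero drift in Euclidean space, from $z=(x,v)$ to $y=(x',v')$. It is a constant times $u^{-d_*/2}e^{-\Theta/2}$, where
\begin{align*}
&d_*=d,&&\Theta=\frac{|x'-x|^2}{2u}&&\text{for \eqref{eq:O}},\\
&d_*=4d,&&\Theta=\frac{|\eta|^2}{2u}+\frac6{u^3}\Big|\zeta-\frac{u\eta}2\Big|^2,\quad \eta=v'-v,\quad\zeta=x'-x-uv&&\text{for \eqref{eq:K}}.
\end{align*}
Under $g_u$, the variable $\Theta$ is chi-squared with $m$ degrees of freedom, where $m=d$ or $2d$ respectively. The \emph{packet} with \emph{anchor} $z$ and \emph{age} $u$ is
\begin{equation}\label{eq:packet}
\kappa_u(z,y)=\frac{g_u(z,y)\,(1-\sqrt u\,\Theta)_+^3}{\mathcal Z(u)},\qquad \mathcal Z(u)=\int g_u\,(1-\sqrt u\,\Theta)_+^3\,dy .
\end{equation}
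At age $0$ it is the Dirac mass at $z$. The packets we use have position supports of diameter less than $1$, so they also make sense on the torus. Let
\[
\cD=\Delta_*+Y,\qquad Y=-\partial_u-v'\cdot\nabla_{x'},
\]
acting on $(u,y)$. Then $\cD g=0$, so $\cD\kappa$ is the defect created by the cut-off. The scheme rests on the fact that this defect dominates any bounded drift, up to a multiple of $\kappa$ that is integrable in time.

\begin{lemma}\label{lem:packet}
For $0<u\le(16d)^{-2}$, the function $\kappa$ is $C^2$ in $(u,y)$ and has the following properties.
\begin{enumerate}[(a)]
\item On its support, $|x'-x|\le u^{1/4}(2+|v|)$ and $|v'-v|\le2u^{1/4}$.
\item For every $B\ge0$,
\[
\cD\kappa-B|\nabla_*\kappa|-B\kappa\ge-(31d+B^2)\,u^{-1/2}\kappa .
\]
\item $\kappa\le2g$ and $|\nabla_*\kappa|+|\cD\kappa|\le Cu^{-1/2}(1+\Theta)g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $t\mapsto t_+^3$ is $C^2$. On the support, $\Theta\le u^{-1/2}$. This gives $|x'-x|\le\sqrt2u^{1/4}$ for \eqref{eq:O}, and $|\eta|\le\sqrt2u^{1/4}$, $|\zeta|\le2u^{5/4}$ for \eqref{eq:K}. Part (a) follows.

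Put $P=u|\nabla_*\Theta|^2$. Differentiation gives $P=2\Theta$ for \eqref{eq:O} and $P=8\Theta-12|\zeta|^2/u^3$ for \eqref{eq:K}. In both cases,
\[
P\le8\Theta,\qquad\Delta_*\Theta=\frac{d_*}u,\qquad Y\Theta=\frac P{2u}.
\]
Let $\chi=(1-\sqrt u\,\Theta)_+$ and $G=g\chi^3$. Since $\cD g=0$ and $2\nabla_*g=-g\nabla_*\Theta$,
\begin{equation}\label{eq:DG}
\begin{aligned}
\cD G&=g\,(\Delta_*+Y-\nabla_*\Theta\cdot\nabla_*)\chi^3
=g\Big[6\chi P+\frac{3\chi^2}{2\sqrt u}\,(\Theta+P-2d_*)\Big],\\
|\nabla_*G|&=g\sqrt P\,\Big[\frac{\chi^3}{2\sqrt u}+3\chi^2\Big].
\end{aligned}
\end{equation}
If $\Theta<2d_*$, then $\chi\ge1/2$. Hence $\frac32\chi^2(\Theta-2d_*)\ge-6d_*\chi^3$ everywhere. By Young's inequality and $\chi\le1$,
\[
\tfrac12B\sqrt P\chi^3\le\chi^2P+\tfrac1{16}B^2\chi^3,\qquad
3B\sqrt P\chi^2\le6\chi P+\tfrac38B^2\chi^3 .
\]
Therefore
\[
\cD G-B|\nabla_*G|\ge-(24d+\tfrac12B^2)\,u^{-1/2}G .
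\]
Moreover, $\mathcal Z\ge1-3m\sqrt u\ge1/2$ and $|\mathcal Z'|\le\frac32mu^{-1/2}$, so $|\mathcal Z'/\mathcal Z|\le6du^{-1/2}$. Now (b) follows from $\cD\kappa=\cD G/\mathcal Z+\kappa\mathcal Z'/\mathcal Z$ and $B\le(1+B^2)/2$. The same identity and \eqref{eq:DG} give (c).
\end{proof}

\paragraph{The state.}
The state of the scheme consists of anchors $z\in D$ and ages $u_1,\dots,u_N\ge0$. It represents the product measure
\[
\cK=\bigotimes_{i=1}^N\kappa_i,\qquad\kappa_i=\kappa_{u_i}(z_i,\cdot).
\]
Set
\[
\delta=\frac{3^{-d}}{500},\qquad\theta_i=u_i\Big(\frac{R_i(z)}\delta\Big)^4 .
\]
The state is \emph{admissible} if $\theta_i\le1$ for all $i$. Lemma \ref{lem:packet} then applies to every packet of positive age, and the packets are well separated.

\begin{lemma}\label{lem:geometry}
Let the state be admissible, and let each $z_i'$ either equal $z_i$ or lie in the support of $\kappa_i$. Then $|x_i'-x_i|\le2\delta r_i(z)$ and $|v_i'-v_i|\le2\delta$. Each of the ratios
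\[
\frac{|x_i'-x_j'|}{|x_i-x_j|},\qquad\frac{r_i(z')}{r_i(z)},\qquad\frac{\omega_i(x_i')+|v_i'|}{\omega_i(x_i)+|v_i|}
\]
lies in $[1-4\delta,1+4\delta]$. In particular, $z'\in D$ and $\frac12R_i(z)\le R_i(z')\le2R_i(z)$.
\end{lemma}

\begin{proof}
The displacement bounds follow from Lemma \ref{lem:packet}(a) and $u_i^{1/4}\le\delta r_i/(\omega_i+|v_i|)$. For the ratios, use $r_i,r_j\le|x_i-x_j|$ and the fact that $\omega_i\ge1$ is $1$-Lipschitz.
\end{proof}

\paragraph{The batches.}
Divide $\X$ into cubic cells, of side $1$ in $\R^d$ and of side $L/\lfloor L\rfloor$ on the torus. They are indexed by $\mathbb Z^d$ or $(\mathbb Z/\lfloor L\rfloor\mathbb Z)^d$. On this index set, define
\[
\Sigma_s=\sum_c(1+|c|)^{-s},\qquad w(c)=\Sigma_s^{-1}(1+|c|)^{-s}.
\]
Thus $\Sigma_s\le C$ if $s>d$, and $\Sigma_d\le C\log L$. Let $c_i$ be the cell of $x_i$, and let $n_i$ be the number of anchors in that cell. Put
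\[
J_{ij}=\frac{w(c_i-c_j)}{n_in_j}\quad(j\ne i),\qquad J_{ii}=1-\sum_{j\ne i}J_{ij}.
\]
The matrix $J$ is symmetric and stochastic. A \emph{batch} is a set $S=\{i,j\}$, where $j=i$ is allowed, and its weight is $J_S=J_{ij}$. Let $y_S$ denote new states for its members, with positions $x_i',x_j'$. The batch drift of $i$ is
\[
b_i^{S,\xi}(y_S)=f_i^\xi(y_i)+J_{ij}^{-1}K_{ij}(x_i',x_j'),
\]
where the last term is omitted if $j=i$. By construction,
\begin{equation}\label{eq:unbiased}
\sum_{S\ni i}J_S=1,\qquad\sum_{S\ni i}J_S\,\E_\xi b_i^{S,\xi}=b_i .
\end{equation}

Suppose the state is admissible and $y_S$ lies in the supports of the packets. By Lemma \ref{lem:geometry}, $J_{ij}^{-1}\le C\Sigma_sn_in_j(1+|x_i'-x_j'|)^s$ for $j\ne i$. Assumption \ref{ass:force} then bounds $b_i^{S,\xi}$ and its gradient by $CA\Sigma_s(n_iR_i^q)(n_jR_j^q)$, with $R_i,R_j$ evaluated at the anchors. We can therefore fix $C_0=C_0(d,q,s)\ge31d$ so that, on these supports,
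\begin{equation}\label{eq:B}
|b_i^{S,\xi}|\vee|\nabla_{*i}\cdot b_i^{S,\xi}|\le\max_{k\in S}B_k,\qquad B_k:=C_0A\Sigma_s(n_kR_k^q)^2 .
\end{equation}
Define the rates
\[
\lambda_i=2\big(u_i^{-3/4}+B_i^6\big),\qquad\lambda_S=\sum_{i\in S}\lambda_i,
\]
and the resampling density
\begin{equation}\label{eq:p}
p_{S,\xi}(y_S)=\frac1{\lambda_S}\sum_{i\in S}\Big[\lambda_i\kappa_i+\cD\kappa_i-\nabla_{*i}\cdot\big(b_i^{S,\xi}\kappa_i\big)\Big]\prod_{j\in S\setminus\{i\}}\kappa_j ,
\end{equation}
which is zero outside the product of the supports.

\begin{lemma}\label{lem:density}
In an admissible state with positive ages, $p_{S,\xi}$ is a probability density, and
\[
p_{S,\xi}\le C\prod_{i\in S}(1+\Theta_i)\,g_{u_i}(z_i,y_i).
\]
\end{lemma}

\begin{proof}
The terms $\cD\kappa_i$ and $\nabla_{*i}\cdot(b_i^{S,\xi}\kappa_i)$ integrate to zero in $y_i$, so $p_{S,\xi}$ has integral one. Let $B=\max_{k\in S}B_k$. Since $31d\le B^2$ and $|S|\le2$, Young's inequality gives
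\[
\sum_{i\in S}(31d+B^2)u_i^{-1/2}\le\sum_{i\in S}\big(\tfrac43u_i^{-3/4}+\tfrac23B^6\big)\le\lambda_S .
\]
Lemma \ref{lem:packet}(b) and \eqref{eq:B} now show that $p_{S,\xi}\ge0$. The same argument applies with the sign of the drift reversed. Hence $p_{S,\xi}$ is at most twice the expression \eqref{eq:p} with zero drift. Lemma \ref{lem:packet}(c) and $u_i^{-1/2}\le\lambda_i$ bound this expression as claimed.
\end{proof}

The density proportional to $(1+\Theta)g$ is easy to sample. In standardized coordinates its direction is uniform, and its squared radius is a mixture of chi-squared laws with $m$ and $m+2$ degrees of freedom. Consequently, $p_{S,\xi}$ and $\kappa_i$ can be sampled by rejection with at most $C$ trials on average.

\paragraph{The ERB scheme.}
Start with $z\sim\rho_0$ and all ages zero. As time runs, the anchors stay fixed and the ages increase at unit speed, except for the following updates.
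\begin{enumerate}
\item \emph{Ring.} Particle $i$ rings at rate $\lambda_i$. It then draws $j$ with probability $J_{ij}$, and an independent $\xi$. With $S=\{i,j\}$, draw $y_S\sim p_{S,\xi}$. Set $z_k=y_k$ and $u_k=0$ for $k\in S$.
\item \emph{Expiry.} While some particle has $\theta_i\ge1$, computed from the current anchors, take the smallest such $i$. Draw $y_i\sim\kappa_i$, and set $z_i=y_i$ and $u_i=0$.
\item \emph{Output.} At time $T$, draw $y_i\sim\kappa_i$ independently for all $i$, and return $y$.
\end{enumerate}
An \emph{event} is a ring, or the arrival of some $\theta_i$ at $1$, together with all expiries at the same instant. A resampled particle has age zero, so it is resampled at most once in an event. Lemma \ref{lem:geometry} therefore applies to every configuration met during the event, and afterwards $\theta_i<1$ for all $i$. Since $u^{-3/4}$ is integrable, the event times $0=t_0<t_1<\cdots$ are well defined, and almost surely all ages are positive at a ring. The process is thus defined and admissible up to $t_\infty=\lim t_n$. We write $\cK_t$ for its product measure, taken right-continuous in $t$.

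For \eqref{eq:K}, the divergence of $K_{ij}$ in the velocity is zero, so no derivative of the pair force is evaluated.

\section{Exactness and cost of the ERB scheme}\label{sec:main}

We count as one operation an arithmetic operation, comparison or rounding of real numbers, an evaluation of an elementary or incomplete gamma function or of $\omega_i$, and a draw of a uniform or Gaussian variable or of $\xi$. Incomplete gamma functions are used only for $\mathcal Z$ and $\mathcal Z'$. A \emph{force evaluation} returns one $f_i^\xi$ or one $K_{ij}$ at one point, with its divergence $\nabla_{*i}\cdot$, and also counts as one operation.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:force} holds, and let $Q=28\max(d,q)$. Suppose that the solution of \eqref{eq:O} or \eqref{eq:K} with initial law $\rho_0$ almost surely exists and stays in $D$ on $[0,T]$, and that
\[
\cM:=\sum_{i=1}^N\E\Big[R_i(Z_0)^Q+\int_0^TR_i(Z_t)^Q\,dt\Big]<\infty .
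\]
Then the ERB scheme terminates almost surely, and its output has law $\rho_T$. The expected number of force evaluations is at most $C(A\Sigma_s)^7\cM$. The expected number of operations is at most $C(A\Sigma_s)^7\cM\log(2N)$. The constant $C$ depends only on $d,q,s$.
\end{theorem}

The proof needs three lemmas. The first replaces the moment bounds for the numerical solution that are usual for tamed schemes. It says that, before any accumulation of events, the scheme is dominated by the true law.

\begin{lemma}\label{lem:domination}
Under the assumptions of Theorem \ref{thm:main}, for every $t\le T$,
\[
\E\big[\cK_t\,\mathbf 1_{\{t<t_\infty\}}\big]\le\rho_t\qquad\text{as measures on }D.
\]
\end{lemma}

\begin{proof}
The evolution of the state does not depend on $T$, so we may take $t=T$. Put $\sigma_n=t_n\wedge T$.

\textbf{Step 1}: One event.

Condition on the history $\mathcal F_n$ up to time $a=\sigma_n$, and suppose $a<T$. Let $\bar\cK_t$ and $\bar\lambda(t)=\sum_i\lambda_i$ be the product measure and the total rate obtained by letting the ages grow without updates. Let $a'$ be the smaller of $T$ and the first time at which some $\theta_i$ would reach $1$. The probability of no ring before time $t\le a'$ is $\beta(t)=\exp(-\int_a^t\bar\lambda)$. By Lemma \ref{lem:geometry}, the measures $\bar\cK_t$, $a\le t\le a'$, are supported in one compact set $D_n\subset D$. They have $C^2$ densities for $t>a$, and are weakly continuous at $a$.

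An expiry replaces a factor $\kappa_i$ by the Dirac mass at a sample of $\kappa_i$. It therefore preserves the conditional mean of the product measure, and so does a sequence of at most $N$ expiries. The batch $S$ rings at rate $J_S\lambda_S$. By \eqref{eq:unbiased} and \eqref{eq:p},
\begin{equation}\label{eq:key}
\sum_SJ_S\lambda_S\,\E_\xi\, p_{S,\xi}\prod_{j\notin S}\kappa_j
=\sum_i\big[\lambda_i\bar\cK_t+\cD_i\bar\cK_t-\nabla_{*i}\cdot(b_i\bar\cK_t)\big]
=(\bar\lambda+\cL^*-\partial_t)\bar\cK_t ,
\end{equation}
where $\cD_i$ acts on the $i$th factor. Multiplying the right side by $\beta$ gives $(\cL^*-\partial_t)(\beta\bar\cK_t)$. Thus, for any smooth function $\Psi(t,y)$,
\begin{equation}\label{eq:onestep}
\begin{aligned}
\E\big[\langle\cK_{\sigma_{n+1}},\Psi(\sigma_{n+1})\rangle\mid\mathcal F_n\big]
&=\beta(a')\langle\bar\cK_{a'},\Psi(a')\rangle+\int_a^{a'}\big\langle(\cL^*-\partial_t)(\beta\bar\cK_t),\Psi(t)\big\rangle\,dt\\
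&=\langle\cK_a,\Psi(a)\rangle+\int_a^{a'}\beta(t)\big\langle\bar\cK_t,(\partial_t+\cL)\Psi(t)\big\rangle\,dt .
\end{aligned}
\end{equation}
For the second line, integrate by parts on $[a+\epsilon,a']$ and let $\epsilon\to0$. The limit is justified because $(\cL^*-\partial_t)(\beta\bar\cK_t)$ is nonnegative and its mass $\beta\bar\lambda$ is integrable in time.

\textbf{Step 2}: Comparison with the diffusion.

Choose drifts $b^{(k)}\in C_c^\infty(D)$ that converge to $b$ in $C^1$ on compact subsets of $D$. Let $Z^{(k)}$ be the corresponding solutions, with the same initial value and noise as $Z$. Almost every path of $Z$ on $[0,T]$ lies in a compact subset of $D$. Since the noise is additive, Gr\"onwall's inequality applied pathwise gives $Z_T^{(k)}\to Z_T$ almost surely.

Fix $0\le\varphi\in C_c^\infty(D)$, and let $\Psi_k(t,y)=\E[\varphi(Z_T^{(k)})\mid Z_t^{(k)}=y]$. The coefficients of the equation for $Z^{(k)}$ have bounded derivatives of all orders. So $\Psi_k$ is smooth and solves the backward Kolmogorov equation, that is,
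\[
(\partial_t+\cL)\Psi_k=\sum_i(b_i-b_i^{(k)})\cdot\nabla_{*i}\Psi_k,\qquad0\le\Psi_k\le\|\varphi\|_\infty .
\]
Let $e_{n,k}$ be the last integral in \eqref{eq:onestep} for $\Psi=\Psi_k$, with $e_{n,k}=0$ if $\sigma_n=T$. Identity \eqref{eq:onestep} shows that $|e_{n,k}|\le\|\varphi\|_\infty$. An integration by parts in space and Lemma \ref{lem:packet}(c) also give
\[
|e_{n,k}|\le CN\|\varphi\|_\infty\|b-b^{(k)}\|_{C^1(D_n)}\int_a^{a'}(t-a)^{-1/2}\,dt\longrightarrow0\qquad(k\to\infty).
\]
Hence $\E e_{n,k}\to0$ by bounded convergence. Summing \eqref{eq:onestep} and using $\Psi_k\ge0$, we obtain
\[
\E\big[\langle\cK_T,\varphi\rangle\mathbf 1_{\{t_n>T\}}\big]\le\E\langle\cK_{\sigma_n},\Psi_k(\sigma_n)\rangle=\E\varphi(Z_T^{(k)})+\sum_{l<n}\E e_{l,k}.
\]
Let $k\to\infty$ and then $n\to\infty$.
\end{proof}

The work needed to update a particle depends on how crowded its neighborhood is. We measure this by
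\[
\nu_i=\sum_{j=1}^Ne^{-|x_i-x_j|}\ge1,\qquad\nu_i^{(s)}=\sum_{j=1}^N(1+|x_i-x_j|)^{-s}.
\]
Note that $n_i\le C\nu_i$.

\begin{lemma}\label{lem:packing}
For every $z\in D$ and $k\ge1$, with $C$ depending only on $d,s,k$,
\[
\sum_i\big(\nu_i^{(s)}\big)^k\le C\Sigma_s^k\sum_ir_i^{-dk},\qquad\sum_i\nu_i^k\le C\sum_ir_i^{-dk}.
\]
\end{lemma}

\begin{proof}
Let $n(c)$ be the number of points in cell $c$. Then $\nu_i^{(s)}\le C\Sigma_s\sum_cw(c_i-c)n(c)$. By the inequalities of Jensen and Young,
\[
\sum_i\big(\nu_i^{(s)}\big)^k\le C\Sigma_s^k\sum_{c,c'}w(c'-c)\,n(c')\,n(c)^k\le C\Sigma_s^k\sum_cn(c)^{k+1}.
\]
The open balls of radius $r_i/2$ around the points $x_i$ are disjoint, so $\sum_{i:c_i=c}r_i^d\le C$ for each cell. By convexity, $\sum_{i:c_i=c}r_i^{-dk}\ge n(c)\,(n(c)/C)^k$. This proves the first bound. The second follows from the first with $s=d+1$.
\end{proof}

One expiry may cause others. The next lemma is a deterministic bound on these cascades. Let $\cC(t)$ be the sum of the weights $\nu_j$ over all resamplings of particles $j$ in events up to time $t$. Each weight is evaluated just before its event. Let $\cC_{\rm ring}(t)$ be the part of this sum that comes from batches.

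\begin{lemma}\label{lem:cascade}
For every $t<t_\infty$,
\[
\cC(t)\le2\,\cC_{\rm ring}(t)+4\delta^{-4}\int_0^t\sum_i\nu_iR_i^4\,d\tau,
\]
where the integrand is evaluated at the anchors.
\end{lemma}

\begin{proof}
Let $\Phi=\sum_i\nu_i\theta_i$. It starts at zero, is nonnegative, and grows at rate $\delta^{-4}\sum_i\nu_iR_i^4$ between events. Consider an event with batch $S$, which is empty if there is no ring. Let $\cA\supset S$ be the set of resampled particles. Primes denote values after the event.

For $j\in\cA$ we have $\theta_j'=0$. If $j\in\cA\setminus S$, then its current value of $\theta_j$ was at least $1$ when it expired. Until that moment its own anchor and age had not changed, and $r_j$ had decreased by a factor no smaller than $1-4\delta$. So $\theta_j\ge(1-4\delta)^4\ge1/2$ before the event.

For $i\notin\cA$, write
\[
\nu_i'\theta_i'-\nu_i\theta_i=(\nu_i'-\nu_i)\theta_i'+\nu_i(\theta_i'-\theta_i).
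\]
Each particle of $\cA$ moves by at most $2\delta$, and $\theta_i'\le1$. The first terms therefore sum to at most
\[
(e^{2\delta}-1)\sum_{j\in\cA}\sum_ie^{-|x_i-x_j|}\le3\delta\sum_{j\in\cA}\nu_j .
\]
The second term is positive only if $r_i'<r_i$. In that case some $j\in\cA$ is a nearest neighbor of $i$ after the event, at distance less than $1$. Then $|x_i-x_j|\le2$, so $\nu_i\le e^2\nu_j$. Also $\theta_i'-\theta_i\le1-(1-4\delta)^4\le16\delta$. Two points that have $x_j'$ as a nearest neighbor subtend an angle of at least $\pi/3$ at $x_j'$. Hence each $j$ arises from at most $3^d$ indices $i$, and the second terms sum to at most $16e^23^d\delta\sum_{j\in\cA}\nu_j$.

Our choice of $\delta$ gives $3\delta+16e^23^d\delta\le1/4$. Thus
\[
\Phi'-\Phi\le-\frac12\sum_{j\in\cA\setminus S}\nu_j+\frac14\sum_{j\in\cA}\nu_j=\frac12\sum_{j\in S}\nu_j-\frac14\sum_{j\in\cA}\nu_j .
\]
Sum over the events and use $\Phi\ge0$ at time $t$.
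\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $n$ and let $\sigma=t_n\wedge T$, so that $\cC(\sigma)\le nN^2$. We compensate the rings by their rates, apply Young's inequality with exponents $7/6$ and $7$, and use that $J$ is doubly stochastic:
\[
\E\,\cC_{\rm ring}(\sigma)\le\E\int_0^\sigma\sum_{i,j}\lambda_iJ_{ij}(\nu_i+\nu_j)\,dt
\le C\,\E\int_0^\sigma\sum_i\big(u_i^{-7/8}+B_i^7+\nu_i^7\big)\,dt .
\]
The resamplings cut the $N$ copies of $[0,\sigma]$ into at most $N+\cC(\sigma)$ intervals, of total length at most $NT$. An interval of length $l$ contributes $8l^{1/8}$ to the integral of $u_i^{-7/8}$. By H\"older's and Young's inequalities, for every $\epsilon>0$,
\[
\int_0^\sigma\sum_iu_i^{-7/8}\,dt\le8\,(N+\cC(\sigma))^{7/8}(NT)^{1/8}\le\epsilon\,(N+\cC(\sigma))+C_\epsilon NT .
\]
By \eqref{eq:B} and Lemma \ref{lem:packing},
\[
\sum_i\big(B_i^7+\nu_i^7+\nu_iR_i^4\big)\le C(A\Sigma_s)^7\sum_i\big(\nu_i^{28}+R_i^{28q}\big)\le C(A\Sigma_s)^7\sum_iR_i^Q .
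\]
Let $z(t)$ be the anchors at time $t$. Lemma \ref{lem:geometry} gives $R_i(z(t))^Q\le2^Q\langle\cK_t,R_i^Q\rangle$. Lemma \ref{lem:domination} then gives
\[
\E\big[R_i(z(t))^Q\mathbf 1_{\{t<t_\infty\}}\big]\le2^Q\,\E R_i(Z_t)^Q .
\]
Insert these bounds into Lemma \ref{lem:cascade}, and take $\epsilon$ small enough to absorb the finite quantity $\E\,\cC(\sigma)$. Since $N(1+T)\le\cM$, we obtain
\begin{equation}\label{eq:cost}
\E\,\cC(t_n\wedge T)\le C(A\Sigma_s)^7\cM\qquad\text{for all }n.
\end{equation}

Every event contributes at least $1$ to $\cC$. By monotone convergence, $t_\infty>T$ almost surely, and \eqref{eq:cost} holds for $\cC(T)$. The law of the output is $\E\cK_T$. By Lemma \ref{lem:domination}, this probability measure is dominated by the probability measure $\rho_T$, so the two are equal.

By Lemma \ref{lem:density}, a ring needs at most $C$ force evaluations in conditional expectation, and the other updates need none. Appendix \ref{app:data} shows that resampling particle $j$ takes $O(\nu_j\log(2N))$ operations. It also shows that initialization and output take $O(\sum_i\nu_i(Z_0)\log(2N))$ operations. Both cost bounds now follow from \eqref{eq:cost} and Lemma \ref{lem:packing}.
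\end{proof}

\begin{remark}\label{rem:restart}
Let $0=T_0<T_1<\dots<T_n=T$. By the Markov property, the hypotheses of Theorem \ref{thm:main} on $[T_k,T_{k+1}]$ hold from $\rho_{T_k}$-almost every starting point. Restarting the scheme from its output at each $T_k$ therefore gives the exact joint law of $(Z_{T_0},\dots,Z_{T_n})$.
\end{remark}

The case $N=1$ contains the sampling problem of \cite{JLW}. Assumptions 4.1 and 4.2 of that paper imply the bounds required below, after a rescaling of time.

\begin{corollary}\label{cor:sgld}
Consider \eqref{eq:O} with $N=1$, $\X=\R^d$ and $b=\E_\xi b^\xi$. Suppose $b^\xi\in C^1$ and $|b^\xi|+|\nabla b^\xi|\le A(1+|x|)^q$ with known $A,q\ge1$. Suppose also that $x\cdot b(x)\le-c|x|$ for large $|x|$ and some $c>0$, and that $\rho_0$ has an exponential moment. Then $\rho_T$ is sampled exactly with at most $C(1+T)$ expected evaluations of $b^\xi$ and $\nabla\cdot b^\xi$. Here $C$ depends on $d$ and on the data above, but not on $T$.
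\end{corollary}

\begin{proof}
For small $\epsilon>0$, the function $F=\exp(\epsilon\sqrt{1+|x|^2})$ is $\rho_0$-integrable and satisfies $\cL F\le C-c'F$ with $c'>0$. Hence there is no explosion and $\sup_t\E F(X_t)<\infty$. Apply Theorem \ref{thm:main} with $\omega_1(x)=1+|x|$ and $s=d+1$.
\end{proof}

\section{Exact Langevin dynamics for Lennard-Jones and Coulomb systems}\label{sec:md}

We now take $N=\varrho L^d\ge2$ particles on $\T_L^d$, with $L\ge4$ and a fixed density $\varrho>0$. Let
\[
U(x)=\sum_{i<j}\phi(x_i-x_j).
\]
The drift is $b_i=-\nabla_iU$ in \eqref{eq:O} and $b_i=-\nabla_iU-v_i$ in \eqref{eq:K}. The Gibbs measure is $\pi\propto\exp(-U-|v|^2/2)$. Any positive temperature and friction reduce to this form by a choice of units, which changes only $\varrho$ and the constants below.

\begin{assumption}\label{ass:pot}
One of the following holds, with constants independent of $L$.
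\begin{enumerate}[(a)]
\item The potential $\phi$ is even and $C^2$ on $\T_L^d\setminus\{0\}$. For given $A,q\ge1$ and $s>d$,
\[
|\nabla^k\phi(x)|\le A(1\wedge|x|)^{-q}(1+|x|)^{-s},\qquad k=0,1,2 .
\]
For some $a,c_0>0$, we have $\phi(x)\ge c_0|x|^{-a}$ when $|x|\le c_0$. Finally, either $a>d$ or $\phi\ge0$.
\item $d=3$, and $\phi$ is the periodic Coulomb potential: it has mean zero and $-\Delta\phi=\Gamma(\delta_0-L^{-3})$, where $\Gamma>0$ and $\delta_0$ is the Dirac mass.
\end{enumerate}
\end{assumption}

For $d\le3$, case (a) contains the periodization of the Lennard-Jones potential $c_{12}|x|^{-12}-c_6|x|^{-6}$, with $a=12$, $q=14$ and $s=6$. It also contains the periodized repulsive Yukawa potential. As in Section \ref{sec:main}, one evaluation of a periodic pair force has unit cost. In case (b), this applies also to its smooth part $\nabla\phi_1$, defined in \eqref{eq:ewald}.

\begin{theorem}\label{thm:md}
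Suppose Assumption \ref{ass:pot} holds and $\rho_0\le\Lambda\pi$. For both \eqref{eq:O} and \eqref{eq:K}, given a sample of $\rho_0$, one can produce a sample with law exactly $\rho_T$ at the following expected cost.
\begin{enumerate}[(a)]
\item In case (a), the ERB scheme uses at most $C\Lambda N(1+T)$ force evaluations and at most $C\Lambda N(1+T)\log N$ operations.
\item In case (b), the ERB scheme, restarted after each unit of time with a precomputed far field, uses at most $C\Lambda N(1+T)(\log N)^{64}$ operations.
\end{enumerate}
The constant $C$ depends only on $d$, $\varrho$ and the constants in Assumption \ref{ass:pot}.
\end{theorem}

The condition on $\rho_0$ is the upper bound in \cite[Assumption 4.2(b)]{JLW}. No log-Sobolev inequality or mixing property is assumed, so the theorem holds in every phase of the system. For the two main examples, the condition on $\rho_0$ is needed only to make the cost nearly linear.

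\begin{proposition}\label{prop:any}
Let $\phi$ be the periodized Lennard-Jones potential with $d\le3$, or the Coulomb potential of Assumption \ref{ass:pot}(b). From every initial point in $D$, the algorithms of Theorem \ref{thm:md} are exact and have finite expected cost, which may depend on $N$, $T$ and the initial point.
\end{proposition}

This is proved in Appendix \ref{app:any}.

\paragraph{Overview of the proof}
Theorem \ref{thm:main} involves only the true dynamics, and the bound $\rho_t\le\Lambda\pi$ persists in time. Part (a) thus reduces to bounding the moments of $1/r_1$ under $\pi$, uniformly in $N$. The Coulomb force decays too slowly for Assumption \ref{ass:force}. We subtract from each pair force the initial value of its smooth part. The remainder decays like $|x|^{-3}$, which is the borderline case $s=d$. The subtracted terms form a constant field. We compute it approximately by a fast transform, and a random batch removes the approximation error.

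In this section, $C$ and $c$ may depend on $d$, $\varrho$, the constants in Assumption \ref{ass:pot} and the order of a moment. Constants $C_N$ and $c_N$ may also depend on $N$.

\subsection{Auxiliary results}

In case (b), let $\mathsf h_t$ be the heat kernel of $\Delta$ on the torus. We use the Ewald splitting $\phi=\phi_0+\phi_1-\Gamma L^{-3}$, where
\begin{equation}\label{eq:ewald}
\phi_0=\Gamma\int_0^1\mathsf h_t\,dt,\qquad
\phi_1=\mathsf h_1*\phi=\Gamma\int_1^\infty(\mathsf h_t-L^{-3})\,dt=\frac\Gamma{L^3}\sum_{0\ne k\in\frac{2\pi}L\mathbb Z^3}\frac{e^{-|k|^2+\mathrm ik\cdot x}}{|k|^2}.
\end{equation}
The sum over images gives $|\nabla^j\mathsf h_t(x)|\le Ct^{-(3+j)/2}e^{-|x|^2/(16t)}$ for $t\le L^2$ and $j\le2$. The Fourier series gives $|\nabla^2\mathsf h_t|\le CL^{-5}e^{-t/L^2}$ for $t\ge L^2$. Also, $\mathsf h_t$ dominates the Euclidean heat kernel. Integrating in $t$, we find for $j\le2$ that
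\begin{equation}\label{eq:ewaldbounds}
\phi_0(x)\ge\frac c{|x|}\mathbf 1_{\{|x|\le1\}},\qquad
|\nabla^j\phi_0(x)|\le\frac{Ce^{-|x|}}{(1\wedge|x|)^3},\qquad
|\nabla^2\phi_1(x)|\le\frac C{(1+|x|)^3}.
\end{equation}
Write $r_{\min}=\min_ir_i$. In both cases, taking $a=1$ and $q=4$ in case (b),
\begin{equation}\label{eq:crude}
U\ge c\,r_{\min}^{-a}-C_N,\qquad|U|+|\nabla U|+|\nabla^2U|\le C_Nr_{\min}^{-q}.
\end{equation}
So for fixed $N$, every power of $1/r_{\min}$ is $\pi$-integrable.

\begin{lemma}\label{lem:warm}
Under Assumption \ref{ass:pot}, if $\rho_0\le\Lambda\pi$, then the solution almost surely stays in $D$ for all time, and $\rho_t\le\Lambda\pi$.
\end{lemma}

\begin{proof}
Let $\tau_n$ be the first time at which $U\ge n$. The solution exists up to $\tau_n$, because $\nabla U$ is bounded on $\{U\le n\}$. Choose a smooth function $\chi_n$ with $\chi_n(t)\le t$, equal to $t$ for $t\le n$ and constant for $t\ge n+1$. Then $U_n=\chi_n(U)$ is $C^2$ on the whole torus. The Langevin dynamics for $U_n$ agrees with ours until $\tau_n$. It preserves the density $\exp(-U_n-|v|^2/2)$, which dominates $\exp(-U-|v|^2/2)$ and equals it on $\{U\le n\}$. Hence
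\[
\mathbb P(Z_t\in\cdot\,,\ t<\tau_n)\le\Lambda\pi .
\]
By It\^o's formula, $\E U(X_{t\wedge\tau_n})\le\Lambda\E_\pi|U|+\Lambda t\,\E_\pi|\cL U|$. This is finite by \eqref{eq:crude} and independent of $n$. Since $U$ is bounded below, $\mathbb P(\tau_n\le t)\to0$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:equilibrium}
Under Assumption \ref{ass:pot}, $\E_\pi r_1^{-k}\le C$ for every $k\ge1$, uniformly in $N$.
\end{lemma}

\begin{proof}
Given $x_2,\dots,x_N$, the position $x_1$ has density proportional to $e^{-\cU}$, where $\cU(x)=\sum_{j\ge2}\phi(x-x_j)$.

In case (a), choose $\epsilon$ so that a ball of radius $\epsilon$ has volume at most $1/(2\varrho)$. Let $O$ be the set of points at distance at least $\epsilon$ from $x_2,\dots,x_N$. Then
\[
|O|\ge\tfrac12L^d,\qquad\int_O|\cU|\le N\int_{|x|\ge\epsilon}|\phi|\le CL^d .
\]
Jensen's inequality on $O$ gives $\int e^{-\cU}\ge cL^d$. Therefore
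\[
\E_\pi\big[e^{\cU(x_1)}\mid x_2,\dots,x_N\big]=\frac{L^d}{\int e^{-\cU}}\le C .
\]
The negative part of $\phi$ is at most $C(1+|x|)^{-s}$, so
\[
r_1^{-a}\le C\big(1+\cU(x_1)_++\nu_1^{(s)}\big).
\]
If $\phi\ge0$, the last term can be dropped, and the claim follows. Otherwise, exchangeability and Lemma \ref{lem:packing} give
\[
\E_\pi r_1^{-ak}\le C+C\,\E_\pi r_1^{-dk}.
\]
The left side is finite by \eqref{eq:crude}. Since $d<a$, Young's inequality absorbs the last term.

In case (b), let $\cU_0(x)=\sum_{j\ge2}\phi_0(x-x_j)$. By \eqref{eq:ewald}, $\cU_0-\cU\le\Gamma\varrho-\mathsf h_1*\cU$. Jensen's inequality gives $\int e^{-\mathsf h_1*\cU}\le\int\mathsf h_1*e^{-\cU}=\int e^{-\cU}$. Hence $\E_\pi e^{\cU_0(x_1)}\le e^{\Gamma\varrho}$. By \eqref{eq:ewaldbounds}, $r_1^{-1}\le1+C\cU_0(x_1)$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:field}
In case (b), let $\bar F_i(x)=-\sum_{j\ne i}\nabla\phi_1(x_i-x_j)$. For every even $k\ge2$,
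\[
\E_\pi|\nabla_1U|^k+\E_\pi|\bar F_1|^k\le C(\log N)^{k/2}.
\]
\end{lemma}

\begin{proof}
Put $F=\nabla_1U$. By \eqref{eq:crude}, we may integrate by parts in $x_1$ with no boundary terms:
\[
\E_\pi|F|^k=\E_\pi\nabla_1\cdot(|F|^{k-2}F)\le C\,\E_\pi\big[|F|^{k-2}|\nabla_1^2U|\big].
\]
H\"older's inequality gives $\E_\pi|F|^k\le C\E_\pi|\nabla_1^2U|^{k/2}$. By \eqref{eq:ewaldbounds},
\[
|\nabla_1^2U|\le Cr_1^{-3}\nu_1^{(3)},\qquad|\bar F_1|\le|F|+Cr_1^{-3}\nu_1 .
\]
By Lemmas \ref{lem:packing} and \ref{lem:equilibrium}, the variables $r_1^{-1}$, $\nu_1$ and $\nu_1^{(3)}/\Sigma_3$ have moments of all orders bounded uniformly in $N$. Since $\Sigma_3\le C\log N$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Cost bounds in the thermodynamic limit}

\begin{proof}[Proof of Theorem \ref{thm:md}]
\textbf{Step 1}: Case (a).

Take $K_{ij}(x,y)=-\nabla\phi(x-y)$ and $\omega_i=1$. Take $f_i=0$ for \eqref{eq:O} and $f_i=-v$ for \eqref{eq:K}. Assumption \ref{ass:force} holds, with a constant in place of $A$ and with $\Sigma_s\le C$. Under $\pi$, the velocities are Gaussian and independent of the positions. Lemmas \ref{lem:warm} and \ref{lem:equilibrium} give $\E R_i(Z_t)^Q\le C\Lambda$, so $\cM\le C\Lambda N(1+T)$. Apply Theorem \ref{thm:main}.

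\textbf{Step 2}: The far field in case (b).

It suffices to treat $T\le1$. For larger $T$ we restart from the output, whose law is again at most $\Lambda\pi$ by exactness and Lemma \ref{lem:warm}. Let $\bar x$ be the initial positions, and write $\bar F_i=\bar F_i(\bar x)$.

We use the nonuniform fast Fourier transform \cite{DR,PST} in the following form. In three dimensions, a trigonometric sum over a cube of $M$ frequencies can be evaluated at $N$ arbitrary points, and the adjoint sums can be computed, in $O(M\log M+N\log^3(1/\epsilon))$ operations. The error in each entry is at most $\epsilon$ times the $\ell^1$ norm of the input.

Truncate the series \eqref{eq:ewald} to $|k|_\infty\le C\sqrt{\log N}$. For large $C$, this changes $\bar F_i$ by at most $1/(2N)$ and leaves $M=O(N\log^{3/2}N)$ frequencies. The term $j=i$ may be included in $\bar F_i$, since $\nabla\phi_1(0)=0$. One adjoint transform computes the sums $\sum_je^{-\mathrm ik\cdot\bar x_j}$, and one direct transform per component evaluates the field. With $\epsilon=cN^{-4}$, we obtain in $O(N\log^3N)$ operations vectors $\tilde F_i$ such that
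\[
|\tilde F_i-\bar F_i|\le1/N,\qquad i=1,\dots,N .
\]

\textbf{Step 3}: An exact decomposition of the drift.

Let $\xi$ be uniform on $\{1,\dots,N\}$. Define
\begin{align*}
f_i^\xi(x,v)&=\tilde F_i+N\mathbf 1_{\{\xi=1\}}(\bar F_i-\tilde F_i)-v,\\
K_{ij}(x,y)&=-\nabla\phi(x-y)+\nabla\phi_1(\bar x_i-\bar x_j),\\
\omega_i(x)&=1+|\tilde F_i|+|x-\bar x_i| .
\end{align*}
Then \eqref{eq:drift} is the true drift, and $|f_i^\xi|\le\omega_i+|v|$. When a ring draws $\xi=1$, we compute $\bar F_i$ for the members of the batch by direct summation. This takes $O(N)$ operations and has conditional probability $1/N$, so it adds $O(1)$ to the expected cost of a ring.

Let $l=|x-\bar x_i|+|y-\bar x_j|$, so that $1+l\le\omega_i(x)\omega_j(y)$. Every point $e$ on a shortest path from $x-y$ to $\bar x_i-\bar x_j$ satisfies $1+|x-y|\le(1+l)(1+|e|)$. By \eqref{eq:ewaldbounds},
\[
|\nabla\phi_1(x-y)-\nabla\phi_1(\bar x_i-\bar x_j)|\le\frac{C(1+l)^4}{(1+|x-y|)^3}.
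\]
Together with the other bounds in \eqref{eq:ewaldbounds}, this verifies Assumption \ref{ass:force} with $q=4$, $s=d=3$ and $A=C$. In particular, $Q=112$ and $A\Sigma_3\le C\log N$.

\textbf{Step 4}: The moment condition.

For $t\le1$,
\[
R_i(Z_t)\le\frac{2+|\bar F_i|+|X_t^i-X_0^i|+|V_t^i|}{r_i(Z_t)}.
\]
The displacement is at most $\int_0^1|\nabla_iU(X_\tau)|\,d\tau+\sqrt2|W_t^i|$ for \eqref{eq:O}, and at most $\int_0^1|V_\tau^i|\,d\tau$ for \eqref{eq:K}. By Lemmas \ref{lem:warm} and \ref{lem:field}, the moment of order $2Q$ of the numerator is at most $C\Lambda(\log N)^Q$. Lemma \ref{lem:equilibrium} and the Cauchy--Schwarz inequality give
\[
\E R_i(Z_t)^Q\le C\Lambda(\log N)^{Q/2}.
\]
Theorem \ref{thm:main} therefore applies conditionally on almost every initial point, and the average of $\cM$ over that point is at most $C\Lambda N(\log N)^{56}$. The output is exact. Including Step 2, the expected number of operations is at most $C\Lambda N(\log N)^{56+7+1}$.
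\end{proof}

\section{Conclusion and discussion}\label{sec:discussion}

A cut-off on the noise, compensated at random times, removes the taming, time-discretization and random batch errors together. Under Assumption \ref{ass:force}, the cost of the resulting scheme is controlled by local moments of the true solution. For Lennard-Jones fluids and the three-dimensional one-component plasma, with initial law bounded by a constant multiple of the Gibbs measure, this gives exact Langevin dynamics at a cost linear in $N$ up to logarithms.

The results have several limitations. The scheme samples finite-dimensional distributions, and does not follow a prescribed Brownian path. It needs additive noise and known bounds on the forces. The constants $\delta^{-4}$ and $C_0$ and the exponent $Q$ were chosen for short proofs; they would need to be much smaller for practical use, and we have not tested the scheme numerically. Finally, a linear cost far from equilibrium would follow from bounds, uniform in $N$, on high moments of the velocities and inverse distances. We do not prove such bounds.

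\appendix

\section{Data structures}\label{app:data}

We keep the nonempty cells in a balanced search tree, each with an array of its anchors. For each particle we store $r_i$, the time of its last resampling, and a nearest neighbor if $r_i<1$. A priority queue holds the next ring time and the expiry time of each particle. The ring time is the minimum of two independent times, with hazard rates $2u_i^{-3/4}$ and $2B_i^6$. Both are sampled by inversion. When $B_i$ changes, the ring time is drawn again from the current age, which realizes the prescribed rate. Particles waiting to expire within an event are kept in a second queue, ordered by index.

To draw $j$ with probability $J_{ij}$, draw an offset $c\sim w$ and pick a uniform anchor $j$ in the cell $c_i+c$. Keep it with probability $1/n_i$. If the cell is empty or the anchor is not kept, set $j=i$. The law $w$ is sampled in $O(1)$ expected operations by rejection: choose a dyadic scale $2^l$ with probability proportional to $2^{l(d-s)}$, and propose a uniform point of the lattice cube at that scale.

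When particle $j$ is resampled, $r_i$ or $n_i$ can change only for particles within a bounded distance of $x_j$. All anchors move by at most $2\delta$ in an event, so there are $O(\nu_j)$ such particles throughout the event. We find them by scanning a bounded number of cells. For most of them, the new $r_i$ is the minimum of the old value and the distance to the new anchor. A fresh scan is needed only for $j$ and for the particles whose stored nearest neighbor was $j$. There are at most $3^d$ of these, by the angle argument in Lemma \ref{lem:cascade}. With the updates of the tree and the queues, the expected cost is $O(\nu_j\log(2N))$.

Initialization needs one scan per particle, and so costs $O(\sum_i\nu_i\log(2N))$. The output needs $O(N)$ expected operations.

\section{Proof of Proposition \ref{prop:any}}\label{app:any}

Let $F=\exp(U/2+|v|^2/4)$. By \eqref{eq:crude}, $F$ has compact sublevel sets in $D$. The functions $\omega_i$ used in Section \ref{sec:md} are bounded by $C_N$, so $\sum_iR_i^Q\le C_NF$. It suffices to show that
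\begin{equation}\label{eq:lyap}
\cL F\le C_NF .
\end{equation}
Indeed, the solution then stays in $D$ and $\E F(Z_t)\le e^{C_Nt}F(Z_0)$. Theorem \ref{thm:main} applies on every time interval used by the algorithm, with a finite average of $\cM$.

For \eqref{eq:K}, we have $\cL F=(dN/2-|v|^2/4)F$, which gives \eqref{eq:lyap}. For \eqref{eq:O},
\[
\cL F=\big(\tfrac12\Delta U-\tfrac14|\nabla U|^2\big)F .
\]
In the Coulomb case, $\Delta U$ is constant on $D$, so \eqref{eq:lyap} holds.

In the Lennard-Jones case, $\Delta U\le C_Nr_{\min}^{-14}$. Choose $\epsilon\in(0,1)$ such that $-x\cdot\nabla\phi(x)\ge c|x|^{-12}$ for $|x|\le\epsilon$. We may assume $r_{\min}\le\epsilon/N$, since otherwise $\Delta U\le C_N$. Join two particles when their distance is at most $\epsilon/N$, and let $I$ be the connected component containing a closest pair. It has diameter at most $\epsilon$, so we can use Euclidean coordinates centered at one of its points. The forces between $I$ and its complement are bounded by $C_N$. Hence
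\[
-\sum_{i\in I}x_i\cdot\nabla_iU\ge-\sum_{\substack{i,j\in I\\ i<j}}(x_i-x_j)\cdot\nabla\phi(x_i-x_j)-C_N\ge c\,r_{\min}^{-12}-C_N .
\]
It follows that $|\nabla U|^2\ge c_Nr_{\min}^{-24}-C_N$. This dominates $\Delta U$ and proves \eqref{eq:lyap}. \qed

\end{document}
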